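# CONVEXITY-PRESERVING AVERAGERS FOR AVERAGE COST MARKOV DECISION PROCESSES: A CHARACTERIZATION OF SIMPLICES

Claude

*Autonomous unpublished manuscript*

An averager turns approximate value iteration into exact value iteration for a perturbed Markov decision model. On an interval, piecewise linear interpolation gives perturbations that have finitely many states, are unbiased, and keep convex models convex. This paper determines the convex bodies on which such perturbations can be made arbitrarily accurate: they are exactly the simplices. On a simplex of any dimension we construct the required averagers. The optimal cost of the perturbed model then bounds the true cost of the computed policy, and both converge to the optimal average cost. On every other convex body, including the square, the error has a positive lower bound that is independent of the number of states. We also show that polynomial operators with these properties can converge only in dimension one. A multi-item storage system illustrates the results.

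*Keywords:* Markov decision processes, average cost criterion, approximate value iteration, positive linear operators, convexity preservation, simplices

*Classification:* 90C40, 41A36, 41A29, 52A20

## 1. INTRODUCTION

Approximate value iteration alternates a dynamic programming operator $T$ with an approximation operator $L$. Vega-Amaya and López-Borbón [13] analyzed it for the average cost criterion when $L$ is an *averager* in the sense of Gordon [5]. Such an operator is a transition probability, so $TL$ is the dynamic programming operator of a perturbed model. They proved that this model inherits the continuity and ergodicity properties of the original one.

Their inventory example uses one more inherited property: the perturbed model has base-stock optimal policies. The natural explanation is that piecewise linear interpolation on an interval reproduces affine functions and preserves convexity. Its usual extensions to several variables lose the second property. Call an averager *convex* if it has both. Three problems arise.

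**P₁** What does the algorithm gain from a convex averager, and are both properties needed for that gain?

**P₂** Which state spaces carry convex averagers with finitely many nodes and arbitrarily small error?

**P₃** Can these averagers produce polynomials, as the univariate Bernstein operators do?

Proposition 3.2 gives an elementary answer to $\mathbf P_1$. The main result, Theorem 4.3, answers $\mathbf P_2$: *a convex body carries such averagers if and only if it is a simplex*. Theorem 4.4 answers $\mathbf P_3$ in the negative in every dimension $d\ge2$.

The closest earlier results concern particular operators. Bernstein polynomials on a triangle need not preserve convexity, and Chang and Davis [2] and Sauer [9] study substitute notions of convexity for them. Altomare, Cappelletti Montano, Leonessa and Raşa [1] note the same failure for Bernstein–Schnabl operators and their Kantorovich variants, and give sufficient conditions for preservation. Choné and Le Meur [3] show that convex piecewise linear functions on structured meshes cannot approximate all convex functions. Our negative result covers every finite-rank averager that reproduces affine functions, with no assumption on its mesh or smoothness.

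In the positive direction, Shvedov [11] approximates multivariate convex functions by convex polynomials, but not by means of convex averagers. Stachurski [12] discusses shape-preserving nonexpansive approximation in dynamic programming. We know of no earlier convergent sequence of finite-rank convex averagers in any dimension $d\ge2$.

Some other results are related in spirit. Ekström, Janson and Tysk [4] found that convexity preservation severely restricts multidimensional diffusions. The Choquet–Meyer theorem [8] characterizes simplices through measures on their extreme points, whereas our nodes may lie anywhere. The use of Jensen's inequality in Proposition 3.2 is that of the Edmundson–Madansky bound [6]. The idea that pessimistic approximation improves performance bounds appears in Petrik and Subramanian [7].

Section 2 describes the models and Section 3 the averagers. Section 4 states the main results, and Section 5 gives an example. All proofs of the results in Sections 3 and 4 are in the Appendix, Section 6.

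## 2. CONVEX MODELS AND THE AVERAGE COST CRITERION

The state space $\mathbf X\subset\mathbb R^d$ is a *convex body*, that is, a compact convex set with nonempty interior. We write $C(\mathbf X)$ for the continuous functions on $\mathbf X$, $\operatorname{Conv}(\mathbf X)$ for the convex ones among them, and $\|\cdot\|$ for the Euclidean norm.

A Markov decision model $M$ has admissible action sets $A(x)$, one-step cost $C$ and transition law $Q$. Its dynamic programming operator is
$$Tu(x)=\min_{a\in A(x)}\Big[C(x,a)+\int u(y)\,Q(dy|x,a)\Big].$$

**Assumption 2.1.** The correspondence $A(\cdot)$ is continuous and compact-valued, $C$ is bounded and continuous, and $Q$ is weakly continuous. For some $\alpha<1$ and all admissible pairs,
$$\|Q(\cdot|x,a)-Q(\cdot|x',a')\|_{TV}\le2\alpha .$$

Under this assumption the optimal average cost $\rho^*$ satisfies $\rho^*+h^*=Th^*$. The function $h^*\in C(\mathbf X)$ is the uniform limit of the iterates $T^k0$, normalized to vanish at a fixed state [13, Remark 3.1]. The average cost of a stationary policy $f$ is denoted by $J(f)$.

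**Definition 2.2.** A model is *convex* if it satisfies Assumption 2.1 and $T$ maps $\operatorname{Conv}(\mathbf X)$ into itself.

The second condition holds, for instance, if the set of admissible pairs and the cost are convex and the next state is a random affine function of $(x,a)$. In a convex model $h^*$ is convex.

## 3. CONVEX AVERAGERS AND PERTURBED MODELS

By an *averager* we mean a transition probability $L$ on $\mathbf X$ such that $Lu(x)=\int u(y)L(dy|x)$ is continuous whenever $u$ is. Its *rank* is the dimension of $L(C(\mathbf X))$. It has *finitely many nodes* if all the measures $L(\cdot|x)$ are carried by one finite set, and in that case its rank is finite. We measure its error by
$$\sigma^2(L):=\sup_{x\in\mathbf X}\int\|y-x\|^2L(dy|x).$$

**Definition 3.1.** An averager is *unbiased* if $Lu=u$ for every affine $u$. It is *convex* if it is unbiased and maps $\operatorname{Conv}(\mathbf X)$ into itself.

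The perturbed model $\widehat M$ has transition law $QL$ and dynamic programming operator $TL$. If $L$ has finitely many nodes, it is a finite-state model after the first step. By [13, Lemma 5.1 and Theorem 5.2], it satisfies Assumption 2.1, and its optimal cost $\widehat\rho$ satisfies
$$\widehat\rho+\widehat h=TL\widehat h, \tag{1}$$
where $\widehat h$ is the uniform limit of the normalized iterates $(TL)^k0$. Let $\widehat f$ be a policy attaining the minimum in (1).

**Proposition 3.2.** Let $L$ be an averager.

(a) $\widehat M$ is convex for every convex model $M$ if and only if $L$ preserves convexity.

(b) $\widehat\rho\ge\rho^*$ for every convex model if and only if $L$ is unbiased.

(c) If $L$ and $M$ are convex, then
$$\rho^*\le J(\widehat f)\le\widehat\rho\le\rho^*+\|Lh^*-h^*\|_\infty . \tag{2}$$

Thus a convex averager makes the computed number $\widehat\rho$ a guarantee for the computed policy. The bound contains no factor $(1-\alpha)^{-1}$.

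## 4. CONVERGENCE AND LOWER BOUNDS

We first state the construction and the obstruction separately.

**Theorem 4.1.** If $\mathbf X$ is a simplex, then for every $\varepsilon>0$ there is a convex averager $L$ with finitely many nodes, Lipschitz weights and $\sigma^2(L)\le\varepsilon$.

**Theorem 4.2.** If $\mathbf X$ is not a simplex, there is a polytope $Y\subset\mathbf X$ with nonempty interior such that every convex averager of finite rank satisfies
$$L(\partial Y|x)=1\qquad\forall x\in Y .$$
In particular $\sigma(L)\ge r$, where $r>0$ is the inradius of $Y$.

Together they solve $\mathbf P_2$.

**Theorem 4.3.** For a convex body $\mathbf X$ the following are equivalent.

(a) $\mathbf X$ is a simplex.

(b) There are convex averagers $L_k$ of finite rank such that $L_ku\to u$ uniformly for every $u\in C(\mathbf X)$.

(c) There are convex averagers $L_k$ of finite rank whose perturbed optimal costs converge to $\rho^*$ for every convex model on $\mathbf X$.

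In this case the $L_k$ can be chosen with finitely many nodes, and the costs of the computed policies also converge to $\rho^*$.

The averagers of Theorem 4.1 are not smooth. The next result shows that this is unavoidable.

**Theorem 4.4.** Let $\mathbf X$ be a simplex of dimension $d\ge2$. If $L$ is a convex averager and all functions in $L(C(\mathbf X))$ are differentiable at some vertex, then $L(\partial\mathbf X|x)=1$ for all $x$. Consequently, a convex body carries polynomial-valued averagers as in Theorem 4.3(b) if and only if it is an interval.

On some bodies even a single finite-rank convex averager is impossible.

**Proposition 4.5.** There is no convex averager of finite rank on a box of dimension at least three, or on a convex body with five coplanar extreme points.

**Remark 4.6.** Theorem 4.1 is qualitative. We do not estimate the number of nodes, and we make no claim that the construction is efficient.

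## 5. AN EXAMPLE FROM STORAGE SYSTEMS

Consider $d$ items with stock vector $x\in\mathbf X$. The controller raises the stock to some $y\in\mathbf X$ with $y\ge x$ and pays a continuous convex cost. The next state is $(w_1y_1,\dots,w_dy_d)$, where $w\in[0,1]^d$ is random and $\Pr[w=0]>0$. This is a convex model for both of the following storage sets.

*Shared capacity.* If $\mathbf X=\{x\ge0:\sum x_i\le\theta\}$, Theorem 4.1 applies. There are finite-state perturbations for which all value iterates are convex, (2) holds, and the loss is arbitrarily small.

*Separate capacities.* Let $\mathbf X=[0,\theta]^d$. For $d\ge3$ no finite-rank convex averager exists. For $d=2$ some do exist. An example is linear interpolation on the four triangles cut out by the diagonals. Indeed, the jump of the interpolant's slope across one diagonal is a positive multiple of the second difference of the data along the other.

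However, refinement cannot remove the error. The proof of Theorem 4.2 shows that $Y$ may be any of these four triangles, so $r=(\sqrt2-1)\theta/2$. Let $z$ be the incenter of $Y$, let the cost be $\|y-z\|^2$, and let $w$ equal $(0,0)$ or $(1,1)$ with equal probabilities. Then $\rho^*=0$.

Now let $L$ be any finite-rank convex averager. If $\|y-z\|\le r/\sqrt8$, a random point $x'$ with law $L(\cdot|y)$ lies on $\partial Y$ and has mean $y$. Hence $E\sum_i(x_i'-z_i)^+\ge r/4$, and so $E\|(x'-z)^+\|^2\ge r^2/32$. Since stock cannot be discarded, the expected cost of the next period in $\widehat M$ is at least $r^2/64$. If instead $\|y-z\|>r/\sqrt8$, the current cost already exceeds this number. Therefore
$$\widehat\rho-\rho^*\ge r^2/128$$
for any number of nodes.

## 6. APPENDIX

**Proof of Proposition 3.2.** For $z\in\mathbf X$ and $u\in\operatorname{Conv}(\mathbf X)$, let $M_{z,u}$ be the model with one action, cost $u$ and $Q(\cdot|x)=\frac12(\delta_x+\delta_z)$. It is convex. Computing the invariant measures of $Q$ and $QL$ gives
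$$\rho^*=u(z),\qquad \widehat\rho=\sum_{k\ge1}2^{-k}L^ku(z). \tag{3}$$

(a) Sufficiency is clear. For necessity, note that in $M_{z,0}$ we have $TLv=\frac12Lv+\text{constant}$.

(b) If $L$ is unbiased, Jensen's inequality gives $Lh^*\ge h^*$, so $TLh^*\ge\rho^*+h^*$. Iteration yields $\widehat\rho\ge\rho^*$. Conversely, apply (3) to $u$ and $-u$, with $u$ affine. This gives $u=\sum_{k\ge1}2^{-k}L^ku$. Splitting off the first term shows that $u=\frac12Lu+\frac12Lu=Lu$.

(c) The function $\widehat h$ is convex, so $L\widehat h\ge\widehat h$. By (1),
$$\widehat\rho+\widehat h(x)\ge C(x,\widehat f(x))+\int\widehat h(y)\,Q(dy|x,\widehat f(x)),$$
and iteration gives $J(\widehat f)\le\widehat\rho$. The last inequality in (2) follows by iterating $TLh^*\le\rho^*+\|Lh^*-h^*\|_\infty+h^*$. □

### The obstruction

Call $x$ *fixed* if $L(\cdot|x)=\delta_x$. Call a closed set $F$ *absorbing* if $L(F|x)=1$ for all $x\in F$. The intersection of two absorbing sets is absorbing.

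**Lemma 6.1.** For a convex averager, the extreme points of $\mathbf X$ are fixed, and the convex hull of finitely many fixed points is absorbing.

**Proof.** A probability measure whose barycenter is an extreme point is concentrated at that point. Let $F$ be the convex hull of finitely many fixed points and put $u=\operatorname{dist}(\cdot,F)$. Then $Lu$ is convex and nonnegative, and it vanishes at those points. Hence it vanishes on $F$. □

**Proof of Theorem 4.2.** *Step 1: the sets.* Choose a set $V$ of $d+2$ extreme points that affinely spans $\mathbb R^d$. Up to a factor, it has a unique affine dependence $\sum\gamma_vv=0$, $\sum\gamma_v=0$. No point of $V$ is a convex combination of the others. So there are distinct $a,a',b,b'\in V$ with $\gamma_a,\gamma_{a'}>0$ and $\gamma_b,\gamma_{b'}<0$.

Let $x_v$, $v\ne a$, be the barycentric coordinates of the simplex $\Sigma=\operatorname{conv}(V\setminus\{a\})$, regarded as affine functions on $\mathbb R^d$. Set $x_a=0$, and put $\xi_v=x_v/|\gamma_v|$ when $\gamma_v<0$. The affine representations of $x$ in terms of $V$ are the vectors $(x_v+t\gamma_v)_v$, $t\in\mathbb R$. Therefore
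$$Y:=\Sigma\cap\operatorname{conv}(V\setminus\{b\})=\{x\in\Sigma:\ \xi_b\le\xi_v\text{ whenever }\gamma_v<0\}.$$
This polytope has nonempty interior. Define $Y'$ in the same way with $b'$ in place of $b$, and let $W=\{x\in\Sigma:x_{a'}=0\}$. By Lemma 6.1, the sets $Y$, $Y'$ and $W$ are absorbing for every convex averager.

Choose $y$ in the relative interior of $W$ so that $\xi_b(y)$ is strictly the smallest of the $\xi_v(y)$. Choose $y'$ likewise for $b'$. Then $[y,a']\subset Y$ and $[y',a']\subset Y'$. Both $y$ and $y'$ are interior to $\mathbf X$, because their representations with small $t>0$ have all coefficients positive.

*Step 2: two functionals.* Let $L$ be convex and of finite rank, and put
$$N(u)=\lim_{t\downarrow0}\frac{Lu((1-t)y+ta')-Lu(y)}{t}.$$
Define $N'$ in the same way with $y'$. These limits exist and are finite when $u$ is a difference of continuous convex functions. Such differences are dense in $C(\mathbf X)$, so their images fill the finite-dimensional range of $L$. Thus $N$ and $N'$ are continuous linear functionals on all of $C(\mathbf X)$. Moreover, $N(u)$ depends only on $u|_Y$, and $N'(u)$ only on $u|_{Y'}$.

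Let $F$ be $\Sigma$ or $Y$. We claim that if $u\in C(\mathbf X)$ is concave and vanishes on $F\cap W$, then
$$Lu(x)\le N(u)\,x_{a'}\qquad\forall x\in F. \tag{4}$$
Indeed, $Lu$ is concave and vanishes on $F\cap W$. For small $s>0$ put $t=sx_{a'}$, and define $y_s$ by
$$(1-s)y_s+sx=(1-t)y+ta' .$$
The $a'$-coordinate of $y_s$ is zero and $y_s\to y$, so $y_s\in F\cap W$. Concavity gives $sLu(x)\le Lu((1-t)y+ta')$. Dividing by $s$ and letting $s\downarrow0$ proves (4).

With $F=\Sigma$, inequality (4) implies $N'(u)\le N(u)$. By symmetry,
$$N(u)=N'(u)\quad\text{for every concave }u\in C(\mathbf X)\text{ vanishing on }W. \tag{5}$$

*Step 3: conclusion.* For $k>0$ let
$$w_k=\min\{kx_{a'},\xi_{b'}\}-\min\{kx_{a'},\xi_{b'},\xi_b\}.$$
Both minima are concave and vanish on $W$, and $w_k=0$ on $Y'$. Hence $N(w_k)=N'(w_k)=0$ by (5). Also $w_k\ge0$, and on any given compact subset of the interior of $Y$ we have $w_k>0$ once $k$ is large.

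Let $\beta$ be the minimum of the signed distances to the facet hyperplanes of $Y$, taken positive inside $Y$. It is concave and equals $\operatorname{dist}(\cdot,\partial Y)$ on $Y$. For each $\varepsilon>0$ there are $k,c$ such that $0\le(\beta-\varepsilon)^+\le cw_k$. The images of these functions under $L$ vanish at $y$, so $N((\beta-\varepsilon)^+)=0$. By continuity, $N(\beta)=N(\beta^+)=0$.

Now (4) with $F=Y$ gives $L\beta\le0$ on $Y$. Since $Y$ is absorbing, $L(\partial Y|x)=1$ for all $x\in Y$. Taking $x$ to be the center of a largest ball in $Y$ gives $\sigma(L)\ge r$. □

**Proof of Theorem 4.4.** Let $\beta$ be the minimum of the barycentric coordinates. The facets are absorbing, so the concave function $L\beta$ vanishes on $\partial\mathbf X$. Since $d\ge2$, it vanishes on every edge, and hence its gradient at the given vertex is zero. Concavity gives $L\beta\le0$, which is the first assertion. The second follows from the first, Theorem 4.2, and the classical properties of the Bernstein operators on an interval. □

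**Proof of Proposition 4.5.** The number of fixed points is at most the rank. By Lemma 6.1, if two segments with fixed endpoints meet in a single point, that point is fixed. The diagonals of a convex pentagon with fixed vertices therefore bound a strictly smaller pentagon with fixed vertices. Iterating this construction, the pentagram map of [10], gives infinitely many fixed points. This settles the case of five coplanar extreme points.

In a box of dimension at least three, take a diagonal rectangle of a three-dimensional face. Its four corners are fixed. So are the midpoints of two opposite sides, since they are centers of two-dimensional faces. In suitable affine coordinates these six points are $\{0,1,2\}\times\{0,1\}$. The segments joining them cross at
$$(\tfrac12,\tfrac12),\ (\tfrac23,\tfrac13),\ (\tfrac43,\tfrac13),\ (\tfrac43,\tfrac23),\ (\tfrac23,\tfrac23),$$
and these points form a convex pentagon. □

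### The construction

The proof of Theorem 4.1 is by induction on the dimension. Near a facet, we split a point into a part on the facet and a part away from it. The proportions vary slowly on a logarithmic scale. This variation creates curvature of the wrong sign in the first part, and Lemmas 6.3 and 6.4 show how the second part can absorb it.

We use homogeneous coordinates. Write $|x|=\sum_j|x_j|$ and $\min_Jx=\min_{j\in J}x_j$. The vector $x_J$ agrees with $x$ on $J$ and is zero elsewhere, and $x\wedge\tau$ has coordinates $\min\{x_j,\tau\}$. Vector inequalities are coordinatewise.

Let $\mathcal H_n$ be the space of continuous functions on $\mathbb R^n_+$ that are positively homogeneous of degree one. Let $\mathcal U_n$ consist of the nonnegative concave ones. Every $u\in\mathcal U_n$ is superadditive and nondecreasing. Any supergradient $a$ of $u$ at a point $x>0$ satisfies
$$a\ge0,\qquad a\cdot z\ge u(z)\quad\forall z\ge0. \tag{6}$$

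Let $J$ be a nonempty set of indices. A function $h\in\mathcal H_n$ is *$J$-local* if, for some $R>1$,
$$h(x)=h(x\wedge R\,{\min}_Jx)\qquad\forall x>0 .$$
In that case, for $x,x'>0$,
$$\tau\ge R\,{\min}_Jx\ \text{ and }\ x\wedge\tau=x'\wedge\tau\quad\Longrightarrow\quad h(x)=h(x'). \tag{7}$$
In particular $R$ may be increased, and $h$ is $J'$-local for every nonempty $J'\subset J$. We say that $h$ has *type $J$* if it is Lipschitz, $J$-local, and lies between two positive multiples of $\min_Jx$.

A *scheme* on $\mathbb R^n_+$ is an operator given by a finite sum
$$Su(x)=\sum_\nu c_\nu(x)\,u(p_\nu),$$
with $p_\nu\ge0$, $|p_\nu|=1$ and nonnegative Lipschitz $c_\nu\in\mathcal H_n$, such that:

- **(S1)** $S$ maps $\mathcal U_n$ into itself;
- **(S2)** $\sum_\nu c_\nu(x)p_\nu\le x$ for all $x\ge0$;
- **(S3)** $c_\nu$ is $J_\nu$-local, where $J_\nu$ is the support of $p_\nu$.

Put $\chi(x)=|x|-\|x\|$. This function belongs to $\mathcal U_n$ and is $1$-Lipschitz for $|\cdot|$. A scheme is *$\varepsilon$-accurate* if $S\chi(x)\ge\chi(x)-\varepsilon|x|$ for all $x\ge0$.

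**Lemma 6.2.** Let $h_1,\dots,h_l$ have types $J_1,\dots,J_l$, let $c\in\mathcal H_l$ be $I$-local, and put $J=\bigcup_{i\in I}J_i$. Then $c(h_1,\dots,h_l)$ is $J$-local. If $c$ has type $I$, the composition has type $J$.

**Proof.** Let $R$ be a common locality constant, and choose $B\ge1$ with $B^{-1}\min_{J_i}x\le h_i(x)\le B\min_{J_i}x$ for all $i$. For $x>0$ put $\mu=\min_Jx$ and $x'=x\wedge B^2R^2\mu$.

If $\min_{J_i}x\le B^2R\mu$, then $h_i(x')=h_i(x)$ by (7). Otherwise both values are at least $BR\mu$. Since $\min_{i\in I}h_i(x)\le B\mu$, we can apply (7) to $c$ with $\tau=BR\mu$. This proves locality. The Lipschitz property and the two-sided bound in the last assertion are immediate. □

**Lemma 6.3.** Given a scheme $S$ on $\mathbb R^n_+$ and $\eta>0$, there is $D\ge1$ with the following property. Let $u\in\mathcal U_n$, and let $b$ be a supergradient of $Su$ at $y>0$. If $\lambda,\kappa\in\mathbb R^n_+$ satisfy
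$$\kappa_j\ge\min\{y_j/y_k,D\}\,\lambda_k\quad\text{whenever }y_j\ge y_k/D, \tag{8}$$
then $b\cdot\lambda\le(1+\eta)u(\kappa)$.

**Proof.** Let $R$ be a locality constant for all the $c_\nu$, and choose $\Lambda$ with $\sum_\nu|c_\nu(x)-c_\nu(x')|\le\Lambda|x-x'|$. Put
$$g=\max\{2R,\Lambda n^2/\eta\},\qquad D=g^{n+1}.$$
Sort the coordinates of $y$, and cut between consecutive ones whose ratio exceeds $g$. This divides the indices into clusters. Within a cluster all ratios are at most $g^n$.

Fix a cluster $I$. Let $I^+$ and $I^-$ be the unions of the clusters with larger and with smaller coordinates. Put
$$y'=y-\tfrac12y_I,\qquad d_\nu=2(c_\nu(y)-c_\nu(y')),\qquad z^I=\sum_\nu d_\nu^+p_\nu .$$
The supergradient inequality and superadditivity give
$$b\cdot y_I\le2(Su(y)-Su(y'))=\sum_\nu d_\nu u(p_\nu)\le u(z^I). \tag{9}$$

If $J_\nu$ meets $I^-$, then $d_\nu=0$ by (7). If $J_\nu$ meets $I$, then (7) allows us to halve the $I^+$-coordinates of $y'$ without changing $c_\nu(y')$. Thus $2c_\nu(y')=c_\nu(y+y_{I^-})$, and
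$$d_\nu=c_\nu(y)+\big[c_\nu(y)-c_\nu(y+y_{I^-})\big].$$
In all cases $\sum_\nu|d_\nu|\le\Lambda|y_I|$. Together with (S2), these facts give
$$z^I_j=0\ \ (j\in I^-),\qquad z^I_j\le y_j+\Lambda|y_{I^-}|\le\Big(1+\frac{\Lambda n}g\Big)y_j\ \ (j\in I),\qquad z_j^I\le\Lambda n\max_Iy\ \ (j\in I^+).$$

Let $r_I=\max_{k\in I}\lambda_k/y_k$, attained at $k$. For $j\in I$, (8) gives $r_Iy_j\le\kappa_j$. For $j\in I^+$ we have $g\max_Iy\le\min\{y_j,Dy_k\}$, so (8) gives $r_I\,g\max_Iy\le\kappa_j$. Summing over the at most $n$ clusters,
$$\sum_Ir_Iz^I\le(1+\Lambda n^2/g)\,\kappa\le(1+\eta)\kappa .$$
Finally, $b\ge0$ and $\lambda\le\sum_Ir_Iy_I$. By (9), $b\cdot\lambda\le\sum_Ir_Iu(z^I)\le(1+\eta)u(\kappa)$. □

In the next lemma the coordinates of $\mathbb R^{n+1}_+$ are numbered $0,\dots,n$.

**Lemma 6.4.** Given a scheme $S$ on $\mathbb R^n_+$ and $\varepsilon>0$, there are maps $\Gamma=(\Gamma_0,\dots,\Gamma_n)$ and $\Psi=(\Psi_1,\dots,\Psi_n)$ on $\mathbb R^{n+1}_+$ such that:

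(a) $\Gamma_j$ has type $\{0,j\}$ and $\Psi_j$ has type $\{j\}$;

(b) $\Gamma(x)+(0,\Psi(x))\le x$;

(c) $\chi(\Gamma(x))+\chi(\Psi(x))\ge\chi(x)-\varepsilon|x|$;

(d) if $v\in\mathcal U_{n+1}$, $u\in\mathcal U_n$ and $v(0,\cdot)\ge u$, then $v\circ\Gamma+(Su)\circ\Psi\in\mathcal U_{n+1}$.

**Proof.** *Step 1: definitions.* Fix $\eta\in(0,1)$, take $D$ from Lemma 6.3, and put $\omega=\log(9D/\eta)$. Choose a smooth function $q$ with $0\le q'\le1$ that equals $\eta$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Take $m$ so large that
$$\frac{\|q''\|_\infty}m\le\eta,\qquad\frac{2\omega+1}m\le\eta^2,\qquad\frac{2\omega+16}{\sqrt m}\le\eta . \tag{10}$$

For $x>0$ and $1\le j,k\le n$, put $\tau_j=\log(x_j/x_0)$, $q_j=q(\tau_j/m)$, and
$$\varphi_j=\frac1m\int_{m-\omega}^{2m+\omega}\min\{x_j,e^sx_0\}\,ds,\qquad \psi_{jk}=\frac1{\sqrt m}\int_{-\omega}^{\omega}\min\{x_j,e^sx_k\}\,ds .$$
Define $\Psi_j=q_jx_j$, $\Gamma_0=x_0$, and
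$$\Gamma_j=(1+\eta)^4\varphi_j+\sum_{k=1}^n\min\{\eta x_j,4D\varphi_k\}+\sum_{k=1}^n\min\{\psi_{jk},e^{3m}x_0\}. \tag{11}$$
These functions are Lipschitz, so they extend to the closed orthant. They will be rescaled in Step 2. Every summand in (11) is concave.

The function $\varphi_j$ has type $\{0,j\}$. By Lemma 6.2, the summands in (11) with index $k$ have type $\{0,j,k\}$. Hence $\Gamma_j$ has type $\{0,j\}$. Also $\eta x_j\le\Psi_j\le x_j$, and $\Psi_j=\eta x_j$ when $x_0\ge x_j$. This proves (a).

*Step 2: mass and accuracy.* On $[1,2]$ we have $s-1\le q(s)\le s-1+\eta$. Splitting the integral for $\varphi_j$ at $s=\tau_j$ and using (10), we get
$$(1-q_j)x_j\le\varphi_j\le(1-q_j+2\eta)x_j\le 2x_j,\qquad\psi_{jk}\le\eta x_j . \tag{12}$$
Thus $\Gamma+(0,\Psi)\le(1+K_n\eta)x$, where $K_n$ depends only on $n$.

Let $x>0$ with $|x|=1$, and put $\bar q=q(m^{-1}\log(\max_ix_i/x_0))$. Note that $\log(1/\eta)\le\omega\le\eta m$. If $j\ge1$ and $x_j\ge\eta$, then $|q_j-\bar q|\le\eta$. If $x_0\ge\eta$, then $\bar q=\eta$. Coordinates smaller than $\eta$ need no estimate, so in every coordinate
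$$\Gamma\ge(1-\bar q)x-\eta,\qquad(0,\Psi)\ge\bar qx-\eta .$$
It follows that $\chi(\Gamma)+\chi(\Psi)\ge\chi(x)-2(n+1)\eta$.

Dividing both maps by $1+K_n\eta$ therefore gives (b), and also (c) if $\eta$ is small enough in terms of $n$ and $\varepsilon$. This division does not affect (a) or (d), so we prove (d) for the unscaled maps.

*Step 3: curvature.* Fix $x>0$ and a direction $w=(x_i\xi_i)_{i=0}^n$. Write
$$h''=\limsup_{s\downarrow0}\frac{h(x+sw)+h(x-sw)-2h(x)}{s^2}.$$
If $h=x_jH(\log(x_j/x_k))$ and $H$ is smooth near the relevant point, then $h''=x_j(H'+H'')(\xi_j-\xi_k)^2$. Direct calculation now gives
$$\begin{aligned}
\Psi_k''&\le\lambda_k:=\frac{1+\eta}m\,x_k(\xi_k-\xi_0)^2\,\mathbb I_{[m,2m]}(\tau_k),\\
\varphi_j''&=-\frac{x_j}m(\xi_j-\xi_0)^2&&\text{if }m-\omega<\tau_j<2m+\omega,\\
\psi_{jk}''&=-\frac{x_j}{\sqrt m}(\xi_j-\xi_k)^2&&\text{if }|\tau_j-\tau_k|<\omega .
\end{aligned}$$

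Put $y=\Psi(x)$. We claim that
$$-\Gamma_j''\ge(1+\eta)\min\{y_j/y_k,D\}\,\lambda_k\quad\text{whenever }y_j\ge y_k/D. \tag{13}$$
Since $\Gamma_j$ is concave, we may assume $\tau_k\in[m,2m]$. Since its summands are concave, we may discard any of them when bounding $-\Gamma_j''$ from below. The condition $y_j\ge y_k/D$ implies $x_j\ge\eta x_k/D$, so $\tau_j-\tau_k>-\omega$. Two cases remain.

Suppose first that $\tau_j-\tau_k\ge\omega$. Then $4D\varphi_k\le8Dx_k<\eta x_j$, so the $k$th term of the first sum in (11) equals $4D\varphi_k$ near $x$. Therefore
$$-\Gamma_j''\ge\frac{4D}m\,x_k(\xi_k-\xi_0)^2\ge(1+\eta)D\lambda_k .$$

Suppose next that $|\tau_j-\tau_k|<\omega$. Then $m-\omega<\tau_j<2m+\omega$ and $\psi_{jk}\le\eta x_j<e^{3m}x_0$. So the $k$th term of the second sum equals $\psi_{jk}$ near $x$, and
$$\begin{aligned}
-\Gamma_j''&\ge\frac{x_j}m\Big[(1+\eta)^4(\xi_j-\xi_0)^2+\sqrt m\,(\xi_j-\xi_k)^2\Big]\\
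&\ge(1+\eta)^3\,\frac{x_j}m(\xi_k-\xi_0)^2 .
\end{aligned}$$
Here we used $(s+t)^2\le(1+\eta)s^2+(1+\eta^{-1})t^2$ and $\sqrt m\ge16/\eta$. Moreover $q_j/q_k\le1+\omega/(\eta m)\le1+\eta$. Hence the last expression is at least $(1+\eta)(y_j/y_k)\lambda_k$. This proves (13).

*Step 4: concavity.* Let $\kappa$ be the smallest vector satisfying (8) for these $y$ and $\lambda$. By (13), $\Gamma_j''\le-(1+\eta)\kappa_j$ for $j\ge1$, while $\Gamma_0''=0$.

Let $a$ be a supergradient of $v$ at $\Gamma(x)$, and let $b$ be a supergradient of $Su$ at $y$. By (6) and homogeneity, $F=v\circ\Gamma+(Su)\circ\Psi$ is bounded above by $a\cdot\Gamma+b\cdot\Psi$, with equality at $x$. Consequently,
$$F''\le-(1+\eta)\,a\cdot(0,\kappa)+b\cdot\lambda\le-(1+\eta)v(0,\kappa)+(1+\eta)u(\kappa)\le0,$$
where the middle inequality uses (6) and Lemma 6.3.

By Schwarz's criterion, a continuous function on an interval whose upper symmetric second derivative is everywhere nonpositive is concave [14, Ch. I, §10]. Thus $F$ is concave on every segment in the open orthant, and by continuity on the closed orthant. □

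Away from the boundary, mollification and quadrature are enough.

**Lemma 6.5.** Let $n\ge2$, $B>1$, $\varepsilon>0$ and $Z=\{x\in\mathbb R^n_+:\max_jx_j\le B\min_jx_j\}$. There are finitely many points $p_\nu\ge0$ with $|p_\nu|=1$, and nonnegative Lipschitz $c_\nu\in\mathcal H_n$, with the following property. For every $u\in\mathcal U_n$ there is $\widetilde u\in\mathcal U_n$ such that
$$\widetilde u\ge u\ \text{ on }\mathbb R^n_+,\qquad\widetilde u=\sum_\nu c_\nu\,u(p_\nu)\le(1+\varepsilon)u\ \text{ on }Z .$$

**Proof.** Work in the affine hull of $\Delta=\{x\ge0:|x|=1\}$. Let $o$ be the barycenter of $\Delta$, and put $Z_1=Z\cap\Delta$ and $\eta=\varepsilon/(3B)$. Monotonicity gives $0\le u\le n\,u(o)$ on $\Delta$ and $u\ge u(o)/B$ on $Z_1$. Hence, on a fixed neighborhood of $Z_1$, the concave function $u$ is Lipschitz with constant $Ku(o)$, where $K$ does not depend on $u$.

Let $\zeta$ be a smooth probability density supported in a small ball about zero, of radius at most $\eta/(2K)$. On $Z_1$ the function $u*\zeta$ is concave and within $\eta u(o)/2$ of $u$. Its tangent plane at $x\in Z_1$, evaluated at $y\in\Delta$, is
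$$\int\big[u(x-z)+\nabla u(x-z)\cdot(y-x)\big]\zeta(z)\,dz\ge u(y)-\tfrac12\eta\,u(o).$$

Partition $\Delta$ into finitely many Borel cells and choose a point in each. Let $u^\circ$ be the step function given by the values of $u$ at these points. If the cells are small enough, independently of $u$, then at every point of $Z_1$ the function $(u^\circ-u)*\zeta$ has Hessian of norm at most $\eta u(o)$. We can also ensure that its tangent planes at these points are bounded in absolute value by $\eta u(o)/2$ on $\Delta$. Put
$$w(x)=(u^\circ*\zeta)(x)+\eta\,u(o)\,(2-\|x\|^2).$$

This is a combination of finitely many values of $u$, with fixed smooth nonnegative coefficients. We extend the coefficients homogeneously. On $Z_1$ the function $w$ is concave, and $w\le u+3\eta u(o)\le(1+\varepsilon)u$. The tangent planes of $2-\|x\|^2$ are at least $1$ on $\Delta$. Hence the tangent planes of $w$ at points of $Z_1$ dominate $u$ on $\Delta$. Let $\widetilde u$ be the homogeneous extension of their minimum. □

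**Lemma 6.6.** For all $n\ge1$ and $\varepsilon>0$ there is an $\varepsilon$-accurate scheme on $\mathbb R^n_+$.

**Proof.** For $n=1$ take $Su(x)=x\,u(1)$. Given an $\varepsilon$-accurate scheme $S$ on $\mathbb R^n_+$, we construct a $(2n+3)\varepsilon$-accurate scheme on $\mathbb R^{n+1}_+$.

For $i=0,\dots,n$, let $\Gamma^i,\Psi^i$ be the maps of Lemma 6.4 with coordinate $i$ in the role of coordinate $0$. Write $u|_i$ for the restriction of $u$ to $\{x_i=0\}$, and set
$$P_iu=u\circ\Gamma^i+S(u|_i)\circ\Psi^i .$$
Each $P_i$ is linear and positive, and it preserves $\mathcal U_{n+1}$. Denoting the coordinate functions by $x_j$, we have
$$P_ix_j\le x_j,\qquad P_i\chi\ge\chi-2\varepsilon|x| . \tag{14}$$

Let $G_0$ be the identity and $G_{i+1}=\Gamma^i\circ G_i$. By Lemma 6.2, the $j$th component of $G_i$ has type $\{j\}\cup\{0,\dots,i-1\}$. In particular, every component of $G_{n+1}$ has type $\{0,\dots,n\}$. So $G_{n+1}$ takes its values in a cone $Z\subset\mathbb R^{n+1}_+$ of the form in Lemma 6.5. Apply that lemma to $Z$ and $\varepsilon$.

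For $u\in\mathcal U_{n+1}$ put $u_{n+1}=u$ and $v_{n+1}=\widetilde u$. For $i=n,\dots,0$ define
$$u_i=P_iu_{i+1},\qquad v_i=v_{i+1}\circ\Gamma^i+S(u_{i+1}|_i)\circ\Psi^i .$$
Downward induction and Lemma 6.4(d) show that $v_i\ge u_i$ and $u_i,v_i\in\mathcal U_{n+1}$. Unrolling the recursion gives
$$v_0=\widetilde u\circ G_{n+1}+\sum_{i=0}^nS(u_{i+1}|_i)\circ\Psi^i\circ G_i . \tag{15}$$
The same formula with $u$ in place of $\widetilde u$ gives $u_0$. Hence
$$u_0\le v_0\le(1+\varepsilon)u_0. \tag{16}$$

We claim that $S^*u=v_0/(1+\varepsilon)$ is a scheme. The first term of (15) evaluates $\widetilde u$ only on $Z$. It is therefore a combination of finitely many values of $u$. Its coefficients are nonnegative Lipschitz functions of $G_{n+1}(x)$, so they are local for every nonempty index set.

The other terms are sums of products
$$c_\nu(\Psi^i(G_i(x)))\;u_{i+1}(p_\nu),$$
where $p_\nu$ is a node of $S$, placed in the facet $\{x_i=0\}$. By Lemma 6.2, the first factor is local for the support of $p_\nu$, and it is Lipschitz. The second factor is a fixed finite combination of values $u(p')$, with $|p'|=1$ and positive coefficients. Taking $u=x_j$ and using (14) shows that the support of each $p'$ is contained in that of $p_\nu$. Thus $S^*$ has the required form and satisfies (S3).

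Property (S1) holds because $v_0\in\mathcal U_{n+1}$. By (14) and (16), $S^*x_j\le P_0\cdots P_nx_j\le x_j$, which is (S2). Finally, the same two relations give
$$S^*\chi\ge\frac{\chi-2(n+1)\varepsilon|x|}{1+\varepsilon}\ge\chi-(2n+3)\varepsilon|x| . \qquad\square$$

**Proof of Theorem 4.1.** After an affine change of variables, $\mathbf X=\{x\in\mathbb R^n_+:|x|=1\}$ with $n=d+1$. Denote its vertices by $e_1,\dots,e_n$. Take an $\varepsilon$-accurate scheme $S$ and define
$$Lu(x)=\sum_\nu c_\nu(x)u(p_\nu)+\sum_{j=1}^n\Big(x-\sum_\nu c_\nu(x)p_\nu\Big)_j\,u(e_j).$$
By (S2) the weights are nonnegative. They sum to one and have barycenter $x$. So $L$ is an unbiased averager with finitely many nodes and Lipschitz weights.

Let $u\in\operatorname{Conv}(\mathbf X)$, and let $\ell$ be the affine function that agrees with $u$ at the vertices. The homogeneous extension of $\ell-u$ belongs to $\mathcal U_n$ and vanishes at the vertices. Hence $Lu=\ell-S(\ell-u)$, which is convex by (S1).

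For $u(x)=\|x\|$ we have $\ell-u=\chi$, so $Lu-u\le\varepsilon$. On $\mathbf X$, the second derivative of $\|x\|$ in a direction $w$ with $\sum_jw_j=0$ is at least $\|w\|^2/n$. Since $L$ is unbiased, Taylor's formula gives $\sigma^2(L)\le2n\varepsilon$. As $\varepsilon$ is arbitrary, the theorem follows. □

**Proof of Theorem 4.3.** If (a) holds, Theorem 4.1 gives convex averagers with finitely many nodes and $\sigma(L_k)\to0$. Chebyshev's inequality and uniform continuity then give (b). By (2), statement (b) implies (c) and the convergence of the policy costs.

If (a) fails, take $Y$ and $r$ from Theorem 4.2, and let $z$ be the center of a largest ball in $Y$. Consider the model $M_{z,u}$ with $u(x)=\|x-z\|^2$. For any finite-rank convex averager we have $Lu\ge u$, and hence $L^ku\ge Lu$ for all $k\ge1$. By (3),
$$\widehat\rho-\rho^*\ge Lu(z)\ge r^2 .$$
Thus (c) fails. □
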